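\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ZZ}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Osc}{Osc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Load-Independent Trust Regions for Queueing Network Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
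Dai and Gluzman initialize deep reinforcement learning for a multiclass queueing network by fitting a neural network to the proportionally randomized (PR) policy. The PR policy is stable at every load $\rho<1$, but their algorithm runs only approximations of it. We ask whether the approximation error has to vanish as $\rho\uparrow1$, and we show that it does not. Every open network has a radius $\delta>0$ such that all non-idling policies within $\delta$ of the PR policy are stable for all subcritical arrival rates. Their queues are of order $1/(1-\rho)$, and on this scale the long-run average cost is continuous at the PR policy, uniformly in the load. In particular, a single finite neural network is maximally stable.

The same results hold around discriminatory processor sharing when the weights at each station differ by a factor less than $1+1/(4n\sqrt K)$. Here $n$ bounds the expected route length, and $K$ bounds the ratio of mean service times at a station. A two-station example shows that the order $1/n$ cannot be improved.
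\end{abstract}

{\small\textbf{\textit{Keywords:}} Multiclass Queueing Network, Maximal Stability, Trust Region, Discriminatory Processor Sharing, Heavy Traffic}

\section{Introduction}

A multiclass queueing network can be unstable even though every station has spare capacity and no server idles while it has work \cite{LK,RS}. A learning algorithm with a long-run average cost objective therefore needs a stable policy to start from. Dai and Gluzman \cite{DG} use the \emph{proportionally randomized} (PR) policy, in which each server selects a class with probability proportional to its jobcount. They fit a neural network to this policy and then improve it by proximal policy optimization (PPO) \cite{PPO}, which is designed to change the action probabilities only slightly in each iteration.

The PR policy is \emph{maximally stable}: it is stable whenever the largest station load $\rho$ is below one. As shown in \cite{DG}, this follows from Bramson's theorem on head-of-the-line proportional processor sharing (HLPPS) \cite{B96}. However, neither the fitted network nor its updates equal the PR policy. How close to it must they be? The perturbation lemma in \cite[Section 3.3]{DG} gives a safe neighborhood at a fixed load, in terms of the fundamental matrix, whose norm is unbounded in heavy traffic. One might expect the safe neighborhood itself to shrink with $1-\rho$. A fixed error in the service allocation is eventually far larger than the spare capacity, and it may depend on the state of the whole network in an unfavorable way.

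In this paper, we prove that the neighborhood does not shrink. Among non-idling policies with the uniform distance, the PR policy is an interior point of the set of maximally stable policies. This holds for every open network, with any routing and any number of bottlenecks.

The closest earlier results are of three kinds. First, for HLPPS itself, Bramson \cite{B96} introduced the entropy function that we adapt below, and heavy traffic limits were proved in \cite{B98,W98b}. These results concern one exact policy. Unequal weights, known as discriminatory processor sharing (DPS), are analyzed for one server with internal routing in \cite{VAN}. We know of no earlier maximal stability theorem for DPS in general networks. Second, Zhao, Gurvich and Hasenbein \cite{ZGH} give conditions on the network data under which all queue-ratio policies are stable, and Gurvich \cite{G14} studies the steady state of such policies in heavy traffic. Like \cite{ZGH}, we separate state space collapse from a Skorokhod problem. Our result for the PR policy needs no condition on the network, and our perturbations have no structure. Third, the spare capacities of different stations may vanish at different rates. Moment bounds in such multi-scale heavy traffic are proved for generalized Jackson networks in \cite{GCD}, and for priority policies in \cite{DH} under stability and collapse assumptions. We need a bound that holds for all orderings of the scales at once.

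Our contributions are as follows.
\begin{enumerate}
\item In Section \ref{sec:main} we state that the PR policy has a trust region that does not depend on the load (Theorem \ref{thm:main}). Policies in this region satisfy the drift condition assumed in \cite{DG}. Their costs are close to that of the PR policy on the heavy traffic scale, and some of them are finite $\tanh$ networks.
\item In Section \ref{sec:fluid} we extend the entropy method to unequal weights under an explicit condition that involves neither the load nor the number of stations. Theorem \ref{thm:main} therefore also holds around these DPS policies.
\item In Section \ref{sec:path} we bound the queue lengths, path by path, by a constant times the driving noise. The constant is the same throughout the capacity region.
\item In Section \ref{sec:example} we show that the order $1/n$ in our condition on the weights is sharp (Theorem \ref{thm:sharp}). The example also shows that the clipping range $(0.8,1.2)$ around the PR policy can contain unstable policies.
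\end{enumerate}

\section{Policies near the proportionally randomized policy}\label{sec:main}

We write $|\cdot|$ for the $\ell^1$ norm and $\mathbf 1$ for the vector of ones. The positive constants $c$ and $C$ may change from line to line.

\subsection{The network and its policies}

We use the model of \cite{DG}. There are $L$ single-server stations and $J$ classes. Class $j$ is served at station $s(j)$, and $\B(\ell)=\{j:s(j)=\ell\}$. Class $j$ service times are exponential with mean $m_j=1/\mu_j$. The routing matrix $R=(r_{ij})$ is substochastic, and $G=(I-R)^{-1}$ exists. By a \emph{network} we mean these data, without the arrival rates. We define
\[
N=G\mathbf 1,\qquad n=\max_jN_j,\qquad K=\max\{m_i/m_j:s(i)=s(j)\}.
\]
Thus $N_j$ is the expected number of services that a class $j$ job still needs.

External arrivals are Poisson with rate vector $\lambda\in\R_+^J$. We let
\[
q=G^T\lambda,\qquad \beta_j=q_jm_j,\qquad \rho_\ell=\sum_{j\in\B(\ell)}\beta_j,\qquad \theta_\ell=1-\rho_\ell,\qquad\rho=\max_\ell\rho_\ell.
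\]
The capacity region $\Lambda=\{\lambda:\rho<1\}$ is bounded. We denote its closure by $\bar\Lambda$.

For a state $x$ we let $X_\ell=\sum_{j\in\B(\ell)}x_j$. A policy $\pi$ maps $\Z_+^J$ into
\[
\mathcal U=\Big\{u\in\R_+^J:\sum_{j\in\B(\ell)}u_j\le1\text{ for each }\ell\Big\}.
\]
It defines a continuous time Markov chain in which class $j$ services are completed at rate $\mu_j\pi_j(x)$. The uniformization of this chain is the discrete time chain optimized in \cite{DG}, in which actions are sampled at every step.

A policy is \emph{non-idling} if $\pi_j(x)=0$ when $x_j=0$, and $\sum_{j\in\B(\ell)}\pi_j(x)=1$ when $X_\ell>0$. Under such a policy the empty state is accessible from every state. The policy is \emph{stable} if the mean time to reach the empty state is finite from every state. The stationary distribution is then unique. We let $x(\infty)$ have this distribution, and we let $\eta(\pi,\lambda)=\E|x(\infty)|$ be the long-run average cost. A policy is \emph{maximally stable} if it is stable for every $\lambda\in\Lambda$.

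For positive weights $w$ and $x\in\R_+^J$ we define, with $0/0=0$,
\[
\pi^w_j(x)=\frac{w_jx_j}{\sum_{i\in\B(s(j))}w_ix_i},\qquad \kappa=\max\{w_i/w_j:s(i)=s(j)\}.
\]
The chain under $\pi^w$ is the jobcount process of a network of DPS stations. The PR policy is $\pi^{\mathbf 1}$. By the product form of processor sharing networks \cite{BCMP}, its cost is $\sum_\ell\rho_\ell/(1-\rho_\ell)$. The \emph{trust region} of radius $\delta$ around $\pi^w$ is
\[
\Pi(w,\delta)=\big\{\pi\text{ non-idling}:\ |\pi_j(x)-\pi^w_j(x)|\le\delta\text{ for all }j\text{ and }x\big\}.
\]
It contains all non-idling policies with $|\pi_j-\pi_j^w|\le\delta\pi_j^w$. The $M/M/1$ queue shows that idling must be excluded.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Consider any network and any weights with
\begin{equation}\label{eq:cond}
\kappa<1+\frac1{4n\sqrt K}.
\end{equation}
There exist $\delta>0$ and $C<\infty$, depending only on the network and $w$, with the following properties.
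\begin{enumerate}[(a)]
\item Every $\pi\in\Pi(w,\delta)$ is maximally stable. For each $\lambda\in\Lambda$, its uniformized transition matrix satisfies $P\V\le b\V+b'\I_{\{0\}}$ for some $b<1$, $b'<\infty$ and finite $\V(x)\ge\max(1,|x|)$.
\item For all $\lambda\in\Lambda$, $\pi\in\Pi(w,\delta)$ and $r>0$,
\[
\Prob(|x(\infty)|>r)\le Ce^{-(1-\rho)r/C}.
\]
\item The scaled cost is continuous at $\pi^w$, uniformly in the load:
\[
\lim_{\delta'\downarrow0}\ \sup_{\lambda\in\Lambda}\ \sup_{\pi\in\Pi(w,\delta')}(1-\rho)\,\big|\eta(\pi,\lambda)-\eta(\pi^w,\lambda)\big|=0.
\]
\end{enumerate}
\end{theorem}

The PR policy has $\kappa=1$, so it always satisfies (\ref{eq:cond}). Part (a) is the drift condition that \cite{DG} assumes for the initial neural network policy. The next result shows that one neural network can satisfy it at all loads. We take the softmax at each station over the nonempty buffers only, as in the work-conserving softmax of \cite{CDN}.

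\begin{corollary}\label{cor:nn}
For every network and every $\epsilon>0$, there is a neural network with one finite hidden layer of $\tanh$ units and a work-conserving softmax output whose policy $\pi$ has the properties in Theorem \ref{thm:main}(a) and satisfies
\[
\Big|\eta(\pi,\lambda)-\sum_\ell\frac{\rho_\ell}{1-\rho_\ell}\Big|\le\frac{\epsilon}{1-\rho}\quad\text{for all }\lambda\in\Lambda.
\]
\end{corollary}

Both results are proved in Appendix \ref{app:main}. The next theorem shows that, when $K$ is bounded, condition (\ref{eq:cond}) is best possible up to a constant factor in $\kappa-1$.

\begin{theorem}\label{thm:sharp}
For each $n\in\{8,12,16,\ldots\}$ there is a two-station reentrant line with $n$ classes and $K=1$, and there are weights with $\kappa=1+8/(n-4)$, for which the following holds. For every $\delta\in(0,1)$ there exist $\lambda\in\Lambda$ and a non-idling policy $\pi$ with $|\pi_j-\pi_j^w|\le\delta\pi^w_j$ for all $j$, under which the chain is transient.
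\end{theorem}

We assume (\ref{eq:cond}) throughout Sections \ref{sec:fluid} and \ref{sec:path}.

\section{The fluid model with unequal weights}\label{sec:fluid}

The results of this section are proved in Appendix \ref{app:fluid}.

\subsection{Perturbed paths}

We describe policy errors and randomness in one deterministic model. A \emph{$\delta$-path} for $\lambda\in\bar\Lambda$ is a triple $(x,u,M)$ of functions on $[0,\infty)$ such that
\begin{equation}\label{eq:dyn}
x(t)=x(0)+\lambda t-(I-R^T)\diag(\mu)\int_0^tu(s)\,ds+M(t)\in\R_+^J.
\end{equation}
Here the \emph{noise} $M$ is right continuous with left limits, and $u$ is measurable with values in $\mathcal U$. For almost every $t$ and each $\ell$ with $X_\ell(t)>0$, we require
\begin{equation}\label{eq:alloc}
\sum_{j\in\B(\ell)}u_j(t)=1,\qquad |u_j(t)-\pi_j^w(x(t))|\le\delta\quad\text{for }j\in\B(\ell).
\end{equation}
Time shifts and the scaling $x(r\,\cdot)/r$ map $\delta$-paths to $\delta$-paths. Under $\pi\in\Pi(w,\delta)$, each sample path of the chain is a $\delta$-path with $u(t)=\pi(x(t))$, and $M$ is a martingale. A \emph{fluid solution} is a $0$-path with $M=0$. The following lemma is the usual fluid limit argument \cite{D95}. We write u.o.c.\ for uniformly on compact sets.

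\begin{lemma}\label{lem:closure}
Let $x^k$ be $\delta_k$-paths for $\lambda^k$. Assume that $\lambda^k\to\lambda$, $\delta_k\to0$, $M^k\to0$ u.o.c., and $x^k(0)$ converges. Then a subsequence converges u.o.c.\ to a fluid solution for $\lambda$. Moreover, a fluid solution exists from every initial state.
\end{lemma}

The \emph{workload} of station $\ell$ is $W_\ell(x)=\sum_{j\in\B(\ell)}m_j(G^Tx)_j$. By (\ref{eq:dyn}),
\begin{equation}\label{eq:work}
W_\ell(x(t))=W_\ell(x(0))-\theta_\ell t+Y_\ell(t)+W_\ell(M(t)),
\end{equation}
where the idle time $Y_\ell(t)=\int_0^t(1-\sum_{j\in\B(\ell)}u_j)\,ds$ increases only when $X_\ell=0$. Policy errors affect the workload only through $Y$.

\subsection{Equilibria and entropy}

We fix $\lambda\in\bar\Lambda$. Constants in this subsection may depend on $\lambda$. We let $\PP=\{j:q_j>0\}$ and $\ZZ=\{j:q_j=0\}$. No job enters $\ZZ$ from $\PP$ or from outside. On $\R^\PP$ we use the inner product $\langle f,g\rangle=\sum_jq_jf_jg_j$ and its norm $\|\cdot\|$. The route length enters our estimates through the following inequality.

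\begin{lemma}\label{lem:route}
Let $h,\bar h\in\R^\PP$ and $\sigma\ge0$ satisfy $q_j\bar h_j^2\le\sum_{i\in\PP}q_ih_i^2r_{ij}+\sigma$ for each $j\in\PP$. Then
\[
\|h\|^2\le4n^2\|h-\bar h\|^2+2nJ\sigma.
\]
\end{lemma}

We let $v_j=1/w_j$. For $\rho_\ell>0$ and $j\in\B(\ell)$ we define
\[
v^*_\ell=\frac1{\rho_\ell}\sum_{i\in\B(\ell)}v_i\beta_i,\qquad a_j=\frac{v_j\beta_j}{v^*_\ell},
\]
and we set $a_j=0$ at stations with $\rho_\ell=0$. Then $\sum_{j\in\B(\ell)}a_j=\rho_\ell$.

Let $S_1=\{\ell:\rho_\ell=1\}$ be the set of critical stations. For $S\subset S_1$ and $\xi\in\R^S$, extended by zero outside $S$, we define
\[
(\Delta\xi)_j=a_j\xi_{s(j)},\qquad \M_S=\{\Delta\xi:\xi\in\R_+^S\},\qquad A_S\xi=W_S(\Delta\xi).
\]
Here $W_S=(W_\ell)_{\ell\in S}$, and we use the same notation for other vectors. Note that $\M_\emptyset=\{0\}$. In a state of $\M_S$, each nonempty station uses the allocation $\pi_j^w=\beta_j$.

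\begin{lemma}\label{lem:pd}
For each $S\subset S_1$ and each nonzero $\xi\in\R^S$, we have $\xi^TA_S\xi>0$.
\end{lemma}

The linear map $F(x)=W_S(x-\Delta X_S)$ vanishes on $\M_S$. For a $\delta$-path with any arrival vector, and with $\theta$ its own spare capacities, (\ref{eq:work}) becomes
\begin{equation}\label{eq:sk}
\begin{aligned}
X_S(t)&=\psi(t)+A_S^{-1}Y_S(t),\\
\psi(t)&=X_S(0)+A_S^{-1}\big[-\theta_St+W_S(M(t))-F(x(t))+F(x(0))\big].
\end{aligned}
\end{equation}
By Lemma \ref{lem:pd}, the quadratic form of $A_S^{-1}$ is positive definite. Hence $A_S^{-1}$ is a $P$-matrix, and so it is completely-$\mathcal S$. For such a matrix, \cite[Theorem 5.1]{W98a} states the following. If $X_S=\psi+A_S^{-1}Y_S\ge0$, and each $Y_\ell$ is nondecreasing from zero and increases only when $X_\ell=0$, then on every time interval
\begin{equation}\label{eq:osc}
\Osc(X_S)+\Osc(Y_S)\le C\Osc(\psi).
\end{equation}
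Here $\Osc$ denotes the oscillation over the interval, and $C$ depends only on $A_S$.

We let $X'_\ell=\sum_{j\in\B(\ell)\cap\PP}x_j$ and define, with $0\log0=0$,
\[
H(x)=\sum_{j\in\PP}x_j\log\frac{x_j}{a_jX'_{s(j)}},\qquad \Phi(x)=H(x)+C_1\sum_{j\in\ZZ}(G^Tx)_j.
\]
For equal weights, $H$ is the entropy function of \cite{B96}. The second term of $\Phi$ accounts for classes that receive no flow, which occur on the boundary of $\Lambda$.

\begin{lemma}\label{lem:entropy}
If $C_1$ is large enough, then $\Phi$ is continuous, nonnegative, and zero exactly on $\M_{S_1}$, and there is $c>0$ such that every fluid solution satisfies
\[
\Phi(x(t_2))-\Phi(x(t_1))\le-c\int_{t_1}^{t_2}|u(t)-\beta|^2dt\quad\text{for }t_1\le t_2.
\]
\end{lemma}

\section{A pathwise bound that is uniform in the load}\label{sec:path}

Lemma \ref{lem:entropy} alone does not give a load-independent radius. Near $\M_{S_1}$ the entropy hardly decreases, whereas policy errors can raise it. Our main estimate is the following, where $M^*(t)=\sup_{s\le t}|M(s)|$.

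\begin{proposition}\label{prop:path}
There exist $\delta>0$ and $C_0<\infty$ such that, for every $\lambda\in\Lambda$, every $\delta$-path satisfies
\[
|x(t)|\le C_0|x(0)|\,\I_{\{(1-\rho)t<C_0|x(0)|\}}+C_0M^*(t)\quad\text{for all }t\ge0.
\]
\end{proposition}

We obtain it from three lemmas, which show that the stations drain in groups, each group on its own time scale. The proofs are in Appendix \ref{app:path}.

We call a sequence $\lambda^k\in\Lambda$ \emph{regular} if it converges to some $\lambda\in\bar\Lambda$ and all ratios $\theta^k_\ell/\theta^k_{\ell'}$ converge in $[0,\infty]$. Every sequence in $\Lambda$ has a regular subsequence. We fix a regular sequence, and we build $\Delta$ and $A_S$ from its limit. Starting from $\gamma_0^k=1$, we define
\[
S_{i+1}=\{\ell:\theta^k_\ell/\gamma_i^k\to0\},\qquad\gamma^k_{i+1}=\max_{\ell\in S_{i+1}}\theta^k_\ell,
\]
until we reach $S_{d+1}=\emptyset$. The set $S_1$ is the one defined earlier, and $d\le L$. Also $\gamma_{i+1}^k/\gamma_i^k\to0$ for $i<d$, and $1-\rho^k\le\gamma_d^k\le C(1-\rho^k)$. We let $\M_0=\R_+^J$ and $\M_i=\M_{S_i}$ for $i\ge1$, so that
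\[
\M_0\supset\M_1\supset\cdots\supset\M_{d+1}=\{0\}.
\]

A \emph{level $0$ solution} is a fluid solution for $\lambda$. For $1\le i\le d$, a \emph{level $i$ solution} is a function $\Delta\xi(\cdot)$, where $\xi$ is Lipschitz with values in $\R_+^{S_i}$ and
\begin{equation}\label{eq:level}
A_{S_i}\big(\xi(t)-\xi(0)\big)=-\vartheta t+Y(t),\qquad\vartheta=\lim_k\theta^k_{S_i}/\gamma_i^k.
\end{equation}
Here $Y_\ell$ is nondecreasing and increases only when $\xi_\ell=0$. Note that $\vartheta_\ell>0$ exactly when $\ell\in S_i\setminus S_{i+1}$.

\begin{lemma}\label{lem:level}
For $0\le i\le d$, level $i$ solutions $x(\cdot)$ have the following properties.
\begin{enumerate}[(a)]
\item $|x(t)|\le C|x(0)|$ for all $t$.
\item $\dist(x(t),\M_{i+1})\to0$ as $t\to\infty$, uniformly over solutions that start in a bounded set.
\item If $x(0)\in\M_{i+1}$, then $x(t)\in\M_{i+1}$ for all $t$.
\end{enumerate}
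\end{lemma}

We call a sequence of $\delta_k$-paths $x^k$ for $\lambda^k$ \emph{quiet} if $\delta_k\to0$ and $\sup_t|M^k(t)|\to0$. No relation between $\delta_k$ and the spare capacities is assumed. Subsequences and time shifts of a quiet sequence are quiet. The next lemma applies the state space collapse argument of \cite{B98} once at each level.

\begin{lemma}\label{lem:induct}
Let $0\le i\le d+1$, and let $x^k$ be quiet with $x^k(0)\to z\in\M_i$.
\begin{enumerate}
\item[$(I_i)$] If $\sup_k\sup_{t\le t_k}|x^k(t)|<\infty$, then $\sup_{t\le t_k}\dist(x^k(t),\M_i)\to0$.
\item[$(Q_i)$] If $i\le d$, then a subsequence of $x^k(\cdot/\gamma_i^k)$ converges u.o.c.\ to a level $i$ solution.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:descent}
Let $x^k$ be quiet with $x^k(0)$ bounded. Then $\limsup_k\sup_t|x^k(t)|<\infty$. If $0\le i\le d$ and $\gamma_i^kt_k\to\infty$, then $\dist(x^k(t_k),\M_{i+1})\to0$.
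\end{lemma}

\section{A two-station reentrant line}\label{sec:example}

We now describe the network of Theorem \ref{thm:sharp}. Fix $p\ge2$ and $n=4p$. Jobs arrive to class $1$, pass through classes $1,\ldots,4p$ in order, and leave. All mean service times equal one. We divide the classes into four consecutive blocks of length $p$. Station 1 serves blocks 1 and 4, and station 2 serves blocks 2 and 3. This is the route of \cite{LK} with each step divided into $p$ stages. Both stations have load $2p\lambda_1$. We take
\[
w_j=1\ \text{ on blocks 1 and 3},\qquad w_j=\kappa=\frac{p+1}{p-1}=1+\frac8{n-4}\ \text{ on blocks 2 and 4}.
\]

The coefficients of the linear function $W_1-W_2$ on the four blocks are
\[
(0,-1,\ldots,1-p),\qquad(-p,\ldots,-1),\qquad(0,\ldots,p-1),\qquad(p,\ldots,1).
\]
When weighted by $1/w_j$, they sum to zero at each station. Hence, for $\ell=1,2$, there is a positive multiple $g^\ell$ of the vector $(\I_{\{s(j)=\ell\}}/w_j)_j$ such that
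\begin{equation}\label{eq:deg}
W(g^1)=W(g^2)=(1,1).
\end{equation}
Thus the matrix in Lemma \ref{lem:pd} is singular at critical load. A degeneracy of this kind underlies the example of Dai and Wang \cite{DW}, in which no Brownian model exists. Here it lets an arbitrarily small policy error move all jobs from one station to the other, so that the two servers are starved in turn. Appendix \ref{app:sharp} gives the proof.

\begin{remark}
Take $p=22$. Then $\kappa^2=529/441<1.2$, and $\pi^w_j/\pi^{\mathbf 1}_j\in[1/\kappa,\kappa]$ whenever $x_j>0$. For small $\delta$, the transient policy of Theorem \ref{thm:sharp} therefore has all its joint action probabilities within a factor $(0.8,1.2)$ of those of the PR policy. This is the initial clipping range in \cite{DG}. We do not claim that PPO would select this policy.
\end{remark}

\section{Conclusion}

The accuracy needed to inherit the stability of the PR policy depends on the network but not on the load. The same is true of the accuracy needed to match its cost on the heavy traffic scale. For bounded $K$, the class weights that always preserve this property may differ by order $1/n$, and no more.

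Three questions remain open. First, our radius $\delta$ comes from a compactness argument, and we have no explicit lower bound for it. Theorem \ref{thm:sharp} shows that it can be $O(1/n)$ around the PR policy. Second, we do not know whether the factor $\sqrt K$ in (\ref{eq:cond}) is needed. Third, Theorem \ref{thm:sharp} finds unstable policies arbitrarily close to $\pi^w$, but it does not decide whether $\pi^w$ itself is maximally stable.

\appendix
\section*{Appendix}

\section{Proofs of the results in Section \ref{sec:fluid}}\label{app:fluid}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:closure}}]
The functions $\int_0^tu^k$ are uniformly Lipschitz, and $\mathcal U$ is closed and convex. Along a subsequence they converge u.o.c.\ to $\int_0^tu$, where $u$ takes values in $\mathcal U$. By (\ref{eq:dyn}), $x^k$ converges as well. Since $\pi_j^w$ is continuous on $\{X_{s(j)}>0\}$, the limit satisfies (\ref{eq:alloc}) with $\delta=0$.

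For existence, start the chain under $\pi^w$ from $\lfloor kx\rfloor$ and scale space and time by $k$. The noise tends to zero u.o.c.\ in probability, so we can select sample paths to which the first part applies.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:route}}]
We multiply the assumption by $N_j$, sum over $j\in\PP$, and use $\sum_jr_{ij}N_j=N_i-1$. Since $h_j^2-\bar h_j^2\le2h_j(h_j-\bar h_j)$, we get
\[
\|h\|^2-nJ\sigma\le\sum_jN_jq_j(h_j^2-\bar h_j^2)\le2n\|h\|\,\|h-\bar h\|\le\tfrac12\|h\|^2+2n^2\|h-\bar h\|^2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:pd}}]
The vector $G^T\Delta\xi$ vanishes on $\ZZ$. For $j\in\PP$ we define
\[
f_j=m_j\xi_{s(j)},\qquad q_jh_j=(G^T\Delta\xi)_j,\qquad q_j\bar h_j=\sum_{i\in\PP}q_ih_ir_{ij},\qquad g=h-\bar h.
\]
Then $\xi^TA_S\xi=\langle h,f\rangle$ and $g_j=(\Delta\xi)_j/q_j=f_jv_j/v^*_{s(j)}$. Hence $g\ne0$ and $\|f-g\|\le(\kappa-1)\|g\|$.

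Since $\sum_iq_ir_{ij}\le q_j$, the Cauchy--Schwarz inequality gives $q_j\bar h_j^2\le\sum_iq_ih_i^2r_{ij}$. Summing over $j$ gives $\|\bar h\|\le\|h\|$, which is equivalent to $\langle h,g\rangle\ge\frac12\|g\|^2$. Lemma \ref{lem:route} gives $\|h\|\le2n\|g\|$. By (\ref{eq:cond}),
\[
\xi^TA_S\xi\ge\big(\tfrac12-2n(\kappa-1)\big)\|g\|^2>0.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:entropy}}]
Station $\ell$ contributes $X'_\ell\,[D_\ell+\log(1/\rho_\ell)]$ to $H$, where $D_\ell$ is the relative entropy of $(x_j/X'_\ell)$ with respect to $(a_j/\rho_\ell)$ on $\B(\ell)\cap\PP$. For $j\in\ZZ$, the quantity $(G^Tx)_j$ is at least $x_j$ and depends only on the coordinates in $\ZZ$. This proves the first assertions.

Consider a fluid solution. We let $\sigma=\sum_{j\in\ZZ}u_j$, and for $j\in\PP$ we define
\[
y_j=\frac{u_j}{\beta_j},\qquad \bar y_j=\frac1{q_j}\Big(\lambda_j+\sum_i\mu_iu_ir_{ij}\Big),\qquad h_j=\sqrt{y_j}-1,\qquad\bar h_j=\sqrt{\bar y_j}-1.
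\]
These quantities are bounded, and $\dot x_j=q_j(\bar y_j-y_j)$. We discard a null set of times, so that $\bar y_j=y_j$ whenever $x_j=0$. When $x_j>0$ we have $y_j>0$, and we let $z_j=x_j/(a_jX'_{s(j)})$.

\emph{Step 1: the chain rule.} We claim that
\begin{equation}\label{eq:chain}
H(x(t_2))-H(x(t_1))\le\int_{t_1}^{t_2}H'\,dt,\qquad\text{where }H':=\sum_{j\in\PP:\,x_j>0}q_j(\bar y_j-y_j)\log z_j\le C.
\end{equation}
For $\zeta>0$, the ordinary chain rule applies to $H(x(t)+\zeta a)$. Its derivative is $H'$ with each $z_j$ replaced by a convex combination of $z_j$ and $1/\rho_{s(j)}$. This number lies in $[\min(z_j,1),1/a_j]$ and tends to $z_j$ as $\zeta\downarrow0$. Since $\bar y_j$ is bounded and $y_j\le Cz_j$, the derivatives are bounded above uniformly in $\zeta$. Fatou's lemma gives (\ref{eq:chain}).

\emph{Step 2: the effect of the weights.} In Steps 2 and 3 we consider a time at which $\sigma\le1/2$. We write $\epsilon=\kappa-1$. Consider a station with $X'_\ell>0$. On $\B(\ell)\cap\PP$ we write $u_j=(1-\sigma_\ell)\hat u_j$, where $\hat u$ is a probability vector and $0\le\sigma_\ell\le\sigma$. Since $x_j/X'_\ell=v_j\hat u_j/\sum_iv_i\hat u_i$, we have
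\[
\log z_j=\log y_j+\alpha_\ell,\qquad\alpha_\ell=\log\frac{v^*_\ell}{\sum_iv_i\hat u_i}-\log(1-\sigma_\ell).
\]
Thus $|\alpha_\ell|\le\epsilon\tau+2\sigma$, where $\tau$ is the total variation distance between $\hat u$ and $(\beta_j/\rho_\ell)$. Let $b=\sum_j\sqrt{\hat u_j\beta_j/\rho_\ell}$, with sums over $\B(\ell)\cap\PP$. The Cauchy--Schwarz inequality gives $\tau^2\le1-b^2$, and so
\[
\tau^2\le1-2b\sqrt{\rho_\ell}+\rho_\ell=\sum_j\big(\sqrt{\hat u_j}-\sqrt{\beta_j}\big)^2\le\sum_j\beta_jh_j^2+C\sigma.
\]
Let $\bar\mu$ be the largest service rate at the station. Then $\sum_jq_jy_j\le\bar\mu$ and $\bar\mu\beta_j\le Kq_j$. Summing over the stations, we obtain
\begin{equation}\label{eq:alpha}
\sum_{j\in\PP:\,x_j>0}q_jy_j\,\alpha_{s(j)}^2e^{2|\alpha_{s(j)}|}\le K\epsilon^2e^{2\epsilon}\|h\|^2+C\sigma.
\end{equation}

\emph{Step 3: dissipation.} Let $\phi(y)=y\log y-y+1$. For $y>0$ and $r=\bar y/y$,
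\[
(\bar y-y)\log y=\phi(\bar y)-\phi(y)-y\phi(r).
\]
We also have $\phi(r)\ge(\sqrt r-1)^2$ and Young's inequality $2\alpha r\le\phi(r)+e^{2\alpha}-1$. Together they give
\begin{equation}\label{eq:young}
(\bar y-y)(\log y+\alpha)\le\phi(\bar y)-\phi(y)-\tfrac12\big(\sqrt{\bar y}-\sqrt y\big)^2+y\alpha^2e^{2|\alpha|}.
\end{equation}

By the traffic equation, $\bar y_j$ is a convex combination of $1$ and the $y_i$, with coefficients $\lambda_j/q_j$ and $q_ir_{ij}/q_j$, plus a term in $[0,C\sigma]$. Let $\chi(y)$ be either $\phi(y)$ or $(\sqrt y-1)^2$. In both cases $\chi$ is convex and nonnegative, $\chi(1)=0$, and $\chi'$ is bounded above on bounded sets. Jensen's inequality gives
\[
q_j\chi(\bar y_j)\le\sum_{i\in\PP}q_i\chi(y_i)r_{ij}+C\sigma.
\]
The first choice of $\chi$ yields $\sum_jq_j(\phi(\bar y_j)-\phi(y_j))\le C\sigma$. The second choice and Lemma \ref{lem:route} yield $\|h-\bar h\|^2\ge\|h\|^2/(4n^2)-C\sigma$. Classes with $x_j=0$ contribute nothing to the left sides of these two inequalities. By (\ref{eq:alpha}) and (\ref{eq:young}),
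\[
H'\le-\Big(\frac1{8n^2}-K\epsilon^2e^{2\epsilon}\Big)\|h\|^2+C\sigma.
\]
The factor in parentheses is positive, since (\ref{eq:cond}) gives $K\epsilon^2e^{2\epsilon}<\sqrt e/(16n^2)$.

\emph{Step 4: conclusion.} After increasing $C$, the last bound also holds when $\sigma>1/2$, because $H'$ and $\|h\|$ are bounded above. For $j\in\ZZ$, the derivative of $(G^Tx)_j$ is $-\mu_ju_j$. For large $C_1$, therefore, $\Phi$ decreases at rate at least $c(\|h\|^2+\sigma)$. Finally, $|u-\beta|^2\le C(\|h\|^2+\sigma)$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:path}}\label{app:path}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:level}}]
First let $i=0$. Lemma \ref{lem:entropy} gives (c). It also shows that, on a bounded set, $\Phi$ is small if and only if the distance to $\M_1$ is small.

Suppose that (a) fails. By scaling, there are fluid solutions with $x^k(0)\to0$ that first reach $|x^k|=1$ at times $t_k$. Since $\Phi(x^k(t))\le\Phi(x^k(0))\to0$, the distance from $x^k$ to $\M_1$ tends to zero uniformly on $[0,t_k]$. We apply (\ref{eq:sk}) and (\ref{eq:osc}) with $S=S_1$, for which $\theta_S=0$. They give $X^k_{S_1}(t_k)\to0$. Hence $x^k(t_k)\to0$, a contradiction.

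For (b), we note that $\dist(x,\M_1)\le C|x|\,|u-\beta|$ at almost all times. Indeed, if a station $\ell\notin S_1$ is nonempty, then $|u-\beta|\ge\theta_\ell>0$. If a station $\ell\in S_1$ is nonempty, then $x_j/X_\ell=v_ju_j/\sum_{j'\in\B(\ell)}v_{j'}u_{j'}$. This is a Lipschitz function of the allocation, and it equals $a_j$ at $\beta$. By (a) and Lemma \ref{lem:entropy}, $\int_0^\infty\dist(x(t),\M_1)^2dt\le C$ for initial states in a bounded set. Hence the distance is at most $C/\sqrt T$ at some time before $T$. Since $\Phi$ is nonincreasing, (b) follows.

Now let $i\ge1$. At almost all times $\dot\xi_\ell\dot Y_\ell=0$ for each $\ell$. By (\ref{eq:level}) and Lemma \ref{lem:pd},
\[
-\vartheta^T\dot\xi=\dot\xi^TA_{S_i}\dot\xi\ge c|\dot\xi|^2.
\]
While $\vartheta^T\xi>0$, some $\ell$ has $\vartheta_\ell>0$ and $\xi_\ell>0$. For this $\ell$ we have $(A_{S_i}\dot\xi)_\ell=-\vartheta_\ell$, so $|\dot\xi|$ is bounded away from zero. Thus $\vartheta^T\xi$ reaches zero by time $C|\xi(0)|$, along a path of length at most $C|\xi(0)|$. After that $\dot\xi=0$. Since $\vartheta^T\xi=0$ exactly when $\Delta\xi\in\M_{i+1}$, all three claims follow.
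\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:induct}}]
We use induction on $i$, for all quiet sequences at once. Statement $(I_0)$ is trivial, and $(Q_0)$ is Lemma \ref{lem:closure}.

\emph{$(I_i)$ and $(Q_i)$ imply $(I_{i+1})$.} Let $z\in\M_{i+1}$ and $|x^k|\le B$ on $[0,t_k]$. Suppose that, along a subsequence, $\dist(x^k(s_k),\M_{i+1})\ge\epsilon>0$ for some $s_k\le t_k$.

If $\gamma_i^ks_k$ has a bounded subsequence, then $(Q_i)$ and Lemma \ref{lem:level}(c) give a contradiction. Otherwise $\gamma_i^ks_k\to\infty$. By Lemma \ref{lem:level}(b), there is $T$ such that every level $i$ solution with $|x(0)|\le B$ is within $\epsilon/2$ of $\M_{i+1}$ at time $T$. By $(I_i)$, a subsequence of $x^k(s_k-T/\gamma_i^k)$ converges to a point of $\M_i$. Applying $(Q_i)$ from the times $s_k-T/\gamma_i^k$ gives a contradiction again.

\emph{$(I_i)$ implies $(Q_i)$ for $1\le i\le d$.} Fix $T$ and $B>|z|$. Let $t_k$ be the smaller of $T/\gamma_i^k$ and $\inf\{t:|x^k(t)|>B\}$. The jumps of $x^k$ are those of $M^k$, so they vanish uniformly. Hence $(I_i)$ applies, and both $x^k-\Delta X^k_{S_i}$ and $F(x^k)$ tend to zero uniformly on $[0,t_k]$. By (\ref{eq:sk}) and (\ref{eq:osc}) with $S=S_i$,
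\[
\limsup_k\sup_{t\le t_k}|x^k(t)|\le|z|+CT,
\]
where $C$ does not depend on $B$. We take $B>|z|+CT$. Then $t_k=T/\gamma_i^k$ for large $k$.

By (\ref{eq:osc}) again, the oscillation of $(X_{S_i}^k,Y^k_{S_i})(\cdot/\gamma_i^k)$ on $[s,t]\subset[0,T]$ is at most $C(t-s)+o(1)$, uniformly in $s$ and $t$. A subsequence therefore converges uniformly to a Lipschitz pair $(\xi,Y)$, which satisfies (\ref{eq:level}). If $\xi_\ell(t)>0$, then $Y_\ell^k(\cdot/\gamma_i^k)$ is constant on a fixed neighborhood of $t$ for large $k$, and so is $Y_\ell$. A diagonal argument in $T$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:descent}}]
It suffices to prove the claims along a subsequence of any given subsequence, so we pass to subsequences freely. Fix $i$ and $t_k$ with $\gamma_i^kt_k\to\infty$. We construct times $0=s_0^k\le\cdots\le s^k_{d+1}$ such that $x^k$ is uniformly bounded on $[0,s_\nu^k]$ and $x^k(s_\nu^k)$ converges to a point of $\M_\nu$.

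Given $s_\nu^k$, statement $(Q_\nu)$ shows that $x^k(s_\nu^k+\cdot/\gamma_\nu^k)$ converges u.o.c.\ to a level $\nu$ solution. By Lemma \ref{lem:level}, this solution is bounded and approaches $\M_{\nu+1}$. We can therefore take $s_{\nu+1}^k=s_\nu^k+T_\nu^k/\gamma_\nu^k$, where $T_\nu^k\to\infty$ slowly enough. We also require $T_\nu^k=o(\gamma_i^kt_k)$, which ensures that $s_{i+1}^k\le t_k$ for large $k$.

Now $x^k(s_{d+1}^k)\to0$. If $|x^k|$ later exceeded $1$ for infinitely many $k$, then $(I_{d+1})$, applied up to the first such time, would give a contradiction. This proves the first claim. The second follows from $(I_{i+1})$, applied from the times $s_{i+1}^k$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:path}}]
We claim that some integer $k$ has the following property. For all $\lambda\in\Lambda$, every $(1/k)$-path with $|x(0)|\le1$ and $\sup_t|M(t)|\le1/k$ satisfies
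\begin{equation}\label{eq:half}
\sup_t|x(t)|\le k\qquad\text{and}\qquad\big|x\big(k/(1-\rho)\big)\big|\le\tfrac12.
\end{equation}
Otherwise there is a counterexample for each $k$. Along a regular subsequence these paths are quiet, and they contradict Lemma \ref{lem:descent} with $i=d$.

We take $\delta=1/k$. Fix a $\delta$-path and a time $t$. By Lemma \ref{lem:closure}, we may replace the path after time $t$ by a fluid solution, so that $M$ is constant after $t$. Let $b>2kM^*(t)$, and define
\[
r_i=\max(2^{-i}|x(0)|,b),\qquad t_0=0,\qquad t_{i+1}=t_i+\frac{kr_i}{1-\rho}.
\]
We apply (\ref{eq:half}) successively to the paths $x(t_i+r_i\,\cdot)/r_i$. This gives $|x(t_i)|\le r_i$, and $|x|\le kr_i$ on $[t_i,t_{i+1}]$. The intervals with $r_i>b$ end by time $2k|x(0)|/(1-\rho)$. Letting $b\downarrow2kM^*(t)$ proves the result with $C_0=2k$.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:nn}}\label{app:main}

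We take $\delta$ and $C_0$ from Proposition \ref{prop:path}. The chain has jumps of size at most $2$ and total jump rate at most $2\sum_j\mu_j$. We apply the exponential martingale bound and Doob's inequality to $\varsigma^TM$ for each $\varsigma\in\{-1,1\}^J$. This gives, uniformly in $\lambda$, $\pi$ and the initial state,
\begin{equation}\label{eq:mgf}
\E e^{\alpha M^*(t)}\le Ce^{C\alpha^2t}\quad\text{for }0\le\alpha\le1.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(a)}]
Fix $\lambda$ and $\pi$. Let $t_0=0$ and $t_{i+1}=t_i+C_0|x(t_i)|/(1-\rho)$. By Proposition \ref{prop:path} and (\ref{eq:mgf}), we can choose $\alpha>0$ small and then $r$ large so that, on $\{|x(t_i)|>r\}$,
\[
\E\big[e^{2\alpha|x(t_{i+1})|}\,\big|\,\mathcal F_{t_i}\big]\le C\exp\Big(\frac{C\alpha^2|x(t_i)|}{1-\rho}\Big)\le e^{\alpha|x(t_i)|}.
\]
Let $\alpha'=\alpha(1-\rho)/C_0$. Then $\exp(2\alpha|x(t_i)|+\alpha't_i)$ is a supermartingale until $|x(t_i)|\le r$. Hence the hitting time $\tau$ of the finite set $\{|x|\le r\}$ satisfies $\E_xe^{\alpha'\tau}\le e^{2\alpha|x|}$. The empty state is accessible from each state of this set. By geometric trials, there is $\alpha''>0$ such that its hitting time $\tau_0$ satisfies $\E_xe^{\alpha''\tau_0}<\infty$ for all $x$. In particular, $\pi$ is stable.

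We may assume that $\alpha''$ is below the uniformization rate $B$. Let $b=1-\alpha''/B$, and let $\nu$ be the number of uniformized steps needed to reach $0$. Then $\V_0(x):=\E_xb^{-\nu}=\E_xe^{\alpha''\tau_0}$ is finite, and $P\V_0=b\V_0$ outside $\{0\}$. Since $\nu\ge|x|$, a large multiple of $\V_0$ is the required function $\V$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(b)}]
We apply Proposition \ref{prop:path} to the stationary chain at time $t=2C_0r/(1-\rho)$. It gives
\[
\Prob(|x(\infty)|>r)\le\Prob(|x(\infty)|>2r)+\Prob(C_0M^*(t)>r).
\]
By (\ref{eq:mgf}) with $\alpha$ a small multiple of $1-\rho$, the last term is at most $Ce^{-c(1-\rho)r}$. Iterating gives $\Prob(|x(\infty)|>r)\le C\sum_{i\ge0}e^{-c(1-\rho)2^ir}$. This proves (b) when $(1-\rho)r\ge1$. The remaining case holds after increasing $C$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(c)}]
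Consider a regular sequence $\lambda^k$ and policies $\pi^k\in\Pi(w,\delta_k)$ with $\delta_k\to0$. Write $\gamma_k=\gamma_d^k$. By (b), the variables $\gamma_kx^k(\infty)$ are uniformly integrable. It suffices to show that their laws have only one possible limit point, which does not depend on the policies. Indeed, comparison with the choice $\pi^k=\pi^w$ then gives $\gamma_k|\eta(\pi^k,\lambda^k)-\eta(\pi^w,\lambda^k)|\to0$, and $1-\rho^k\le\gamma_k$.

If $d=0$, then $\gamma_k=1$ and $\lambda\in\Lambda$. Each balance equation has finitely many terms, so every limit point is the stationary distribution under $\lambda$ and $\pi^w$.

Let $d\ge1$ and $S=S_d$. We run each chain in stationarity and let $\hat x^k(t)=\gamma_kx^k(t/\gamma_k^2)$. We scale $X^k$, $Y^k$ and $M^k$ in the same way. By Proposition \ref{prop:path}, $\sup_{t\le T}|\hat x^k(t)|$ is tight for each $T$. Equation (\ref{eq:dyn}) then gives $\gamma_k^2\int_0^{t/\gamma_k^2}u^k\to\beta t$ in probability. By the martingale central limit theorem, $\hat M^k$ converges to a Brownian motion $\hat M$ whose covariance depends only on $\lambda$ and the network.

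The covariance of $W_S(\hat M)$ is nondegenerate. Indeed, for $\omega\in\R^S$ and $s(j)\in S$, a class $j$ completion changes $\omega^TW_S$ by an amount with mean $-m_j\omega_{s(j)}$. So the variance rate of $\omega^TW_S(\hat M)$ is at least $\sum_{j:s(j)\in S}q_jm_j^2\omega_{s(j)}^2$.

Next we prove state space collapse. Choose $t_k$ with $\gamma_{d-1}^kt_k\to\infty$ and $\gamma_kt_k\to0$. For all $B,\epsilon>0$ there is $\zeta>0$ such that, for large $k$, every $\delta_k$-path for $\lambda^k$ satisfies
\[
|x(0)|\le B,\quad M^*(t_k)\le\zeta\quad\Longrightarrow\quad\dist(x(t_k),\M_d)\le\epsilon.
\]
Otherwise, continuing the counterexamples by fluid solutions after $t_k$, we would contradict Lemma \ref{lem:descent} with $i=d-1$. We apply this implication to the $\delta_k$-paths $\hat x^k(t+\gamma_k\,\cdot)$, simultaneously for all $t\le T+1$. Their noise up to time $t_k$ is bounded by the modulus of continuity of $\hat M^k$ at $\gamma_kt_k$, which tends to zero in probability. Thus $\dist(\hat x^k,\M_d)\to0$ in probability, uniformly on $[1,T+1]$. By stationarity the same holds on $[0,T]$.

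We now argue as in the invariance principle of \cite{W98a}. By (\ref{eq:sk}) and (\ref{eq:osc}), the processes $(\hat X_S^k,\hat Y_S^k,\hat M^k)$ are tight with continuous limits. Each limit $(\xi,Y,\hat M)$ satisfies
\[
\xi(t)=\xi(0)+A_S^{-1}\big[-\vartheta t+W_S(\hat M(t))\big]+A_S^{-1}Y(t)\in\R_+^S,
\]
where $Y_\ell$ is nondecreasing and increases only when $\xi_\ell=0$. The variables $\hat M^k(t)$ are bounded in $L^2$, so $\hat M$ is a martingale in the filtration of $(\xi,Y,\hat M)$. Hence $\xi$ is a stationary semimartingale reflecting Brownian motion with a completely-$\mathcal S$ reflection matrix and a nondegenerate covariance matrix.

Such a process is unique in law given its initial distribution \cite{TW}. It has a unique stationary distribution if all solutions of the same equation without noise tend to the origin \cite[Theorem 2.6]{DuW}. These solutions are Lipschitz by (\ref{eq:osc}), so they tend to the origin by Lemma \ref{lem:level} with $i=d$. The limit $\Delta\xi(0)$ of $\gamma_kx^k(\infty)$ therefore has a law that does not depend on the policies.
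\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:nn}}]
By Theorem \ref{thm:main}, it suffices to approximate the PR policy uniformly on $\Z_+^J$. Fix an integer $D$. For a nonempty class $j\in\B(\ell)$, consider the logit
\[
\log\big(1+\lfloor Dx_j/X_\ell\rfloor\big)=\sum_{i=1}^D\log\big(1+\tfrac1i\big)\,\I_{\{Dx_j\ge iX_\ell\}}.
\]
The softmax of these logits over the nonempty classes is within $J/D$ of $x_j/X_\ell$. Since $Dx_j-iX_\ell$ is an integer, the function $\frac12+\frac12\tanh\big(r(Dx_j-iX_\ell+\frac12)\big)$ converges to the corresponding indicator uniformly on $\Z_+^J$ as $r\to\infty$. We choose $D$ large and then $r$ large. The resulting neural network has $JD$ hidden units.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We use the network of Section \ref{sec:example} and fix $\delta\in(0,1)$. We call an allocation $u$ \emph{admissible} at $x$ if it is non-idling and $|u_j-\pi_j^w(x)|\le\delta\pi_j^w(x)$ for all $j$.

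Let $\T_\ell$ be the set of nonzero $x\ge0$ supported on $\B(\ell)$ with $|2p\,\pi^w_j(x)-1|<\delta/3$ for all $j\in\B(\ell)$. It is a convex cone, it is open in $\R^{\B(\ell)}$, and it contains $g^\ell$. We let $\T=\T_1+\T_2$. We call an allocation at station $\ell$ \emph{flat} if it sums to one and $|2pu_j-1|<\delta/3$ for all $j\in\B(\ell)$. A flat allocation is admissible at station $\ell$ whenever the content of that station lies in $\T_\ell$.

The map $W$ sends $\R^{\B(\ell)}$ onto $\R^2$. By (\ref{eq:deg}), it has a linear right inverse $\varphi_\ell:\R^2\to\R^{\B(\ell)}$ with $\varphi_\ell(1,1)=g^\ell$. We choose $b\in(0,1)$ such that $\varphi_\ell([1-b,1+b]^2)\subset\T_\ell$ for $\ell=1,2$. We let $g=(g^1+g^2)/2$, and we choose a closed ball $U\subset\T$ around $g$ with $W(U)\subset[1-b/2,1+b/2]^2$.

A \emph{plan} prescribes, for each time and station, either a flat allocation or nothing. Station $\ell$ uses the prescribed allocation if there is one and its content lies in $\T_\ell$. Otherwise it uses $\pi^w$. The resulting control is admissible.

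\emph{Step 1: three fluid moves.} We take the critical rate $\lambda_1=1/(2p)$ and no noise. The constant allocation
\begin{equation}\label{eq:move}
u_j=\frac1{2p}-\frac1T\sum_{i\le j}h_i
\end{equation}
moves the state linearly from $x$ to $x+h$ in time $T$. Its sum over station $\ell$ is $1-W_\ell(h)/T$. Below, $\ell'$ is the station other than $\ell$. The \emph{immediate work} at a station is the service its jobs need before they next leave it. It is depleted at rate one while the station is nonempty.

\emph{Crossing.} Let $x\in\T$, $x+h\in\T\cup\T_1\cup\T_2$ and $W(h)=0$. For large $T$, (\ref{eq:move}) is flat at both stations, and we prescribe it. The segment lies in $\T$ before time $T$, so the state follows it to $x+h$.

\emph{Starving.} Let $x,x+h\in\T_\ell$, $W_\ell(h)=0$ and $W_{\ell'}(h)>0$. For large $T$, we prescribe (\ref{eq:move}) at station $\ell$ only. Immediate work reaches station $\ell'$ at rate $1-W_{\ell'}(h)/T<1$. Hence that station stays empty, and the state follows the segment to $x+h$.

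\emph{Filling.} Let $x\in\varphi_\ell([1-b,1+b]^2)$. For one time unit, we prescribe at station $\ell$ the allocation $(1+\zeta)/(2p)$ on the block that feeds station $\ell'$, and $(1-\zeta)/(2p)$ on its other block. Station $\ell'$ uses $\pi^w$ and receives a constant inflow vector $\iota$. Its immediate work grows from zero at rate $\zeta$ if $\ell'=2$, and at rate $\zeta/2$ if $\ell'=1$. With $w$ and $R$ restricted to $\B(\ell')$, its content $y$ satisfies
\[
\dot y=\frac{Qy}{w^Ty}\quad\text{for }t>0,\qquad Q=\iota w^T-(I-R^T)\diag(w).
\]
The matrix $Q$ is irreducible with nonnegative off-diagonal entries. For $0<t'<t$ we have $y(t)=e^{sQ}y(t')$, where $s=\int_{t'}^t(w^Ty)^{-1}$ tends to infinity as $t'\downarrow0$. By the Perron--Frobenius theorem, $y(t)$ is proportional to the Perron vector of $Q$. Since the immediate work is linear in $t$, the path $y$ is uniquely determined and linear, with $\dot y=O(\zeta)$.

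At $\zeta=0$ we have $Qg^{\ell'}=0$, so the Perron vector lies in $\T_{\ell'}$ for small $\zeta$. All flows are within $O(\zeta)$ of $1/(2p)$, so the content of station $\ell$ stays in $\T_\ell$ for small $\zeta$. We fix such a $\zeta$. The move then ends in $\T$, and its displacement does not depend on $x$. Neither server idles, so $W$ is unchanged.

\emph{Step 2: a growing cycle.} For $z\in U$ with $W(z)=(\omega_1,\omega_2)$, we use the plan
\begin{align*}
z&\xrightarrow{\text{cross}}\varphi_1(\omega_1,\omega_2)\xrightarrow{\text{starve}}\varphi_1(\omega_1,1+b)\xrightarrow{\text{fill, cross}}\varphi_2(\omega_1,1+b)\\
&\xrightarrow{\text{starve}}\varphi_2(1+b,1+b)\xrightarrow{\text{fill, cross}}(1+b)g.
\end{align*}
The displacements are bounded, so one $T$ works for all $z\in U$. The plan lasts $T_0=5T+2$, and its allocations depend continuously on $z$. The workloads never decrease, so the path stays away from $0$.

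There is $\zeta_0>0$ with the following property. If $|\lambda_1-1/(2p)|\le\zeta_0$ and $M^*(T_0)\le\zeta_0$, then every solution of (\ref{eq:dyn}) that starts at some $z\in U$ and uses the plan for $z$ avoids $0$ and ends in $(1+b)U$. Otherwise, as in Lemma \ref{lem:closure}, a sequence of counterexamples would converge uniformly to a non-idling path at critical load without noise. This path uses the prescribed allocation when the station content lies in the open cone $\T_\ell$, and it uses $\pi^w$ at a nonempty station with nothing prescribed. By Step 1 it is the planned path. That path ends at the center of $(1+b)U$, a contradiction.

\emph{Step 3: the stochastic network.} Fix $\lambda_1\in(0,1/(2p))$ within $\zeta_0$ of $1/(2p)$. Start the network at a state $x^0\in rU$. In round $i=0,1,\ldots$ we use the plan with space and time multiplied by $r_i=(1+b)^ir$. By Doob's inequality, the scaled noise in round $i$ exceeds $\zeta_0$ with conditional probability at most $C/r_i$. If this happens, we use $\pi^w$ from then on. For large $r$ these bounds sum to less than $1/2$. Thus an admissible, history-dependent control reaches $0$ with probability less than $1/2$.

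\emph{Step 4: a stationary policy.} We use the standard argument of negative dynamic programming \cite{St}. Let $P_u$ be the uniformized transition matrix under allocation $u$. Define $f_0=\I_{\{0\}}$, $f_{i+1}(0)=1$, and $f_{i+1}(x)=\min_uP_uf_i(x)$ for $x\ne0$, where the minimum is over the compact set of admissible allocations. By induction, $f_i(x)$ is at most the probability of reaching $0$ within $i$ steps under any admissible control. Hence $f_i$ increases to a function $f$ with $f(x^0)\le1/2$.

Each state has finitely many neighbors, so $f(x)=\min_uP_uf(x)$ for $x\ne0$. Let $\pi(x)$ attain this minimum, and let $\pi(0)=0$. Under $\pi$, the value of $f$ along the chain stopped at $0$ is a nonnegative martingale. So the chain reaches $0$ from $x^0$ with probability at most $1/2$. Since $\delta<1$, every nonempty class is served at a positive rate, and the chain is irreducible. It is therefore transient.\qed

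\end{document}
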